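\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{DC Microgrids with Nested Nonlinear Control:
A Short Proof of Large-Signal Stability Under
Monotonicity and a Slow Inner Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the global exponential stability
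theorem of Skaga, Sadabadi and Bergna-Diaz for DC microgrids with nested
nonlinear distributed control. The hypotheses are theirs: positive
damping and leakage coefficients, undirected communication, a
steady-state map whose Jacobian has positive definite symmetric part at
every point, and a sufficiently slow inner loop. We add a linear function
of the fast states to the inner-loop integrator. The velocity of this
corrected variable equals that of the reduced model exactly, so one
quadratic Lyapunov function proves the theorem. No boundary-layer system,
singular perturbation theorem or converse Lyapunov theorem is used. The
argument also establishes that the equilibrium exists and is unique, and
it gives an explicit, conservative bound on the required time-scale
separation. A two-generator example shows that this requirement cannot be
removed.
\end{abstract}

\begin{IEEEkeywords}
DC microgrids, nested nonlinear control, global exponential stability,
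forwarding, time-scale separation
\end{IEEEkeywords}

\section{Introduction}

The distributed generators (DGs) of a DC microgrid should share the load
in proportion to their ratings while keeping their voltages inside a safe
band. Nested controllers pursue both aims. A consensus-based outer loop
computes a current set-point, and a local integrator tracks it through a
saturation. Since units are added and removed over time and disturbances
can be large, one wants a certificate of global exponential stability
(G.E.S.) that applies to networks of any size.

\subsection{Literature Review and Research Gap}

This control architecture goes back to Abdolmaleki and Bergna-Diaz
\cite{AB}. Skaga, Sadabadi and Bergna-Diaz studied variants with fast
\cite{Fast} and slow \cite{Slow} communication, and then, in \cite{SSB},
a variant in which only the local integrator has to be slow. The main
result there, \cite[Theorem~2]{SSB}, asserts G.E.S. when a steady-state
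map $\cZ$ satisfies a strict monotonicity condition and the integrator
time constants are large. The only proof of it that we know is the
original one. It forms a reduced system and a boundary-layer system,
gives each a Lyapunov function, and leaves their interconnection to
\cite[Theorem~11.4]{Khalil}. That theorem rests on converse Lyapunov
theorems. It is also stated on bounded neighborhoods, so a global
conclusion calls for further estimates.

Such estimates could be made with the composite Lyapunov method
\cite{SK}, which is worked out for linear plants in feedback optimization
in \cite{Menta}. This method subtracts the quasi-steady state from the
fast variables. Here that change of coordinates is nonlinear, and
differentiating it feeds the whole slow vector field back into the fast
equation. Related results on low-gain integral control \cite{DL,SP} and
on contracting two-time-scale systems \cite{CBD} assume a uniform
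monotonicity or contraction rate, whereas the Jacobian condition of
\cite{SSB} is pointwise. Low-gain integral control with input saturation
is studied in \cite{LRT,GLT}.

\subsection{Contributions}

We leave the fast variables as they are and make a \emph{linear}
correction to the slow one. Under the hypotheses of \cite{SSB}, recalled
in Sections~\ref{sec:model} and~\ref{sec:stab}, the proof then consists
of three steps.
\begin{itemize}
\item[--] Adding a constant matrix multiple of the fast equation to the
slow equation gives the exact identity \eqref{eq:key}.
\item[--] A calculus lemma gives the equilibrium and a sector bound for
$\cZ$.
\item[--] The derivative of one quadratic form has four terms, and
$2pq\le p^2+q^2$ shows that their sum is negative.
\end{itemize}

The correction is an instance of \emph{forwarding} \cite{MP}. The closest
earlier argument known to us is that of Terrand-Jeanne, Andrieu, Dos
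Santos Martins and Xu \cite[Theorem~2]{TADX}, who use a Lyapunov function
of the same shape for a linear plant with a linear integrator. The scaled
energy of the fast states comes from \cite{SSB}. Our contribution is the
observation that forwarding combines the saturation and the nonlinear
leakage into exactly the map $\cZ$, and the complete elementary proof
that results.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:stab}
contains the whole proof. Sections~\ref{sec:tuning} and~\ref{sec:case}
are complements: a tuning rule, and an example in which the monotonicity
condition holds but the inner loop is too fast for stability.

\section{System Modeling and Control Framework}\label{sec:model}

We use the model of \cite{SSB}, with $n$ DGs. The superscripts $\cG$,
$\cE$ and $\cN$ refer to generators, lines and loads. We write
$\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\Id$ for
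an identity matrix, and $F'$ for the Jacobian of $F$. Block columns and
block diagonal matrices are written $\mathrm{bcol}$ and $\mathrm{bdiag}$.
A bar marks an equilibrium value, and $\tilde x=x-\bar x$. An equilibrium
is G.E.S. if there are $c,\nu>0$ such that every solution satisfies
$\|\tilde x(t)\|\le ce^{-\nu t}\|\tilde x(0)\|$ for all $t\ge0$.

\subsection{Nonlinear Nested Distributed Control Framework}

The $i$th DG has an inner-loop state $v_i$ and outer-loop states
$\lambda_i,\zeta_i$. It applies the voltage
$\omega(v_i)-\mu\Lambda_i\lambda_i$, where $\Lambda_i$ is the reciprocal
of its rated current. The saturation and the nonlinear leakage are
\begin{align*}
\omega(s)&=V^*+\Delta\tanh(s/\Delta),\\
\rho(s)&=\alpha+\tfrac{\alpha}{2}\tanh\big(b(s-\eta v_{\rm pos})\big)\\
&\qquad-\tfrac{\alpha}{2}\tanh\big(b(s-\eta v_{\rm neg})\big),
\end{align*}
with constants $\Delta,\alpha,b>0$ and
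$V^*,\eta,v_{\rm pos},v_{\rm neg}\in\R$. Note that $\omega$ is bounded
and $1$-Lipschitz. For $v\in\R^n$, the vectors $\omega(v)$ and $\rho(v)v$
are formed entrywise.

\subsection{Dynamical Model of the Closed-Loop DC Microgrid}

The closed loop is
\begin{subequations}\label{eq:sys}
\begin{align}
L^\cG\dot I^\cG&=\omega(v)-\mu\Lambda\lambda-\beta^\cG V^\cN
 -R^\cG I^\cG,\label{eq:sysa}\\
L^\cE\dot I^\cE&=-\beta^\cE V^\cN-R^\cE I^\cE,\\
C^\cN\dot V^\cN&=\beta^{\cE\top}I^\cE+\beta^{\cG\top}I^\cG
 -G^{\rm cte}V^\cN-I^{\rm cte},\\
\tau\dot v&=-\rho(v)v+\cK_v(\lambda-\Lambda I^\cG)-\cB_vv,\\
\tau_p\dot\lambda&=\Lambda I^\cG-\lambda-\cL\zeta-k\cL\lambda,
 \label{eq:syse}\\
\tau_d\dot\zeta&=\cL\lambda-\cB_\zeta\zeta.\label{eq:sysf}
\end{align}
\end{subequations}
Here $I^\cG,I^\cE$ are currents, $V^\cN$ holds the load voltages,
$\beta^\cG,\beta^\cE$ are incidence matrices, and $I^{\rm cte}$ is
constant. As in \cite{SSB}, the matrices $L^\cG$, $L^\cE$, $C^\cN$,
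$R^\cG$, $R^\cE$, $G^{\rm cte}$, $\Lambda$, $\cK_v$, $\cB_\zeta$, $\tau$,
$\tau_p$, $\tau_d$ are diagonal with positive diagonal entries, $\cB_v$
is diagonal and nonnegative, and $\mu,k>0$. We put
$r=\min_iR_i^\cG$ and $\tau_{\min}=\min_i\tau_i$.

\begin{assumption}\label{as:graph}
(Communication) The communication graph is undirected, with nonnegative
weights, so its Laplacian $\cL$ is symmetric and positive semidefinite.
\end{assumption}

Let $z=\mathrm{bcol}\{I^\cG,I^\cE,V^\cN,\lambda,\zeta\}$. After
\eqref{eq:syse} and \eqref{eq:sysf} are multiplied by $\mu$, the system
reads
\begin{subequations}\label{eq:compact}
\begin{align}
\cQ\dot z&=(\cJ-\cP)z+\kappa\,\omega(v)+d,\label{eq:fast}\\
\tau\dot v&=\cC z-\psi(v),\label{eq:slow}
\end{align}
\end{subequations}
where $\psi(v)=\rho(v)v+\cB_vv$ and
\begin{align*}
\cQ&=\mathrm{bdiag}\{L^\cG,L^\cE,C^\cN,\mu\tau_p,\mu\tau_d\}>0,\\
\cP&=\mathrm{bdiag}\{R^\cG,R^\cE,G^{\rm cte},\mu(\Id+k\cL),
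 \mu\cB_\zeta\}>0,\\
\cJ&=\begin{bmatrix}
0&0&-\beta^\cG&-\mu\Lambda&0\\
0&0&-\beta^\cE&0&0\\
\beta^{\cG\top}&\beta^{\cE\top}&0&0&0\\
\mu\Lambda&0&0&0&-\mu\cL\\
0&0&0&\mu\cL&0
\end{bmatrix}=-\cJ^\top,\\
\cC&=\cK_v\begin{bmatrix}-\Lambda&0&0&\Id&0\end{bmatrix},\qquad
\kappa=\mathrm{bcol}\{\Id,0,0,0,0\},\\
d&=\mathrm{bcol}\{0,0,-I^{\rm cte},0,0\}.
\end{align*}
The vector field is smooth and grows at most linearly, so solutions are
unique and exist for all time.

\section{System Steady State and Stability}\label{sec:stab}

The matrix $\cP-\cJ$ is invertible, because
$x^\top(\cP-\cJ)x=x^\top\cP x>0$ for $x\ne0$. Define
\begin{align*}
h(v)&=(\cP-\cJ)^{-1}(\kappa\,\omega(v)+d),\\
\cZ(v)&=\psi(v)-\cC h(v),\qquad M=\cC(\cP-\cJ)^{-1}.
\end{align*}
Thus $h(v)$ is the steady state of \eqref{eq:fast} for constant $v$. The
map $\cZ$ is that of \cite{SSB}, where it is written in increments from
the equilibrium. This shift does not affect the following hypothesis of
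\cite[Theorem~2]{SSB}.

\begin{assumption}\label{as:mono}
(Monotonicity) $\cZ'(v)+\cZ'(v)^\top>0$ for every $v\in\R^n$.
\end{assumption}

Multiplying \eqref{eq:fast} by $M$ gives $M\cQ\dot z=\cC h(v)-\cC z$.
Adding this to \eqref{eq:slow} cancels $\cC z$. Hence every solution, for
every choice of time constants, satisfies
\begin{equation}\label{eq:key}
\frac{d}{dt}\big(\tau v+M\cQ z\big)=-\cZ(v).
\end{equation}

\subsection{Equilibrium Analysis}

By \eqref{eq:compact}, the equilibria are the pairs
$(\bar z,\bar v)$ with $\bar z=h(\bar v)$ and $\cZ(\bar v)=0$.

\begin{lemma}\label{lem}
(Equilibrium and Sector Bound) Under Assumptions~\ref{as:graph}
and~\ref{as:mono}, $\cZ$ has exactly one zero $\bar v$, and there are
$\gamma,\ell>0$ such that, for all $v\in\R^n$,
\begin{equation}\label{eq:sector}
\tilde v^\top\cZ(v)\ge\gamma\|\tilde v\|^2,\qquad
\|\cZ(v)\|\le\ell\|\tilde v\|.
\end{equation}
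\end{lemma}

\begin{proof}
Both $\rho-\alpha$ and $\rho'$ decay exponentially at $\pm\infty$, and
$\omega,\omega'$ are bounded. Therefore
\begin{equation}\label{eq:split}
\cZ(v)=(\alpha\Id+\cB_v)v+\varphi(v),
\end{equation}
with $\varphi$ smooth and $\varphi,\varphi'$ bounded. So $\|\cZ\|^2$
tends to infinity with $\|v\|$ and has a minimizer $\bar v$. Its
derivative there in the direction $\cZ(\bar v)$ is
$2\cZ(\bar v)^\top\cZ'(\bar v)\cZ(\bar v)=0$, and
Assumption~\ref{as:mono} gives $\cZ(\bar v)=0$. By \eqref{eq:split},
$\cZ$ is Lipschitz, which gives the second bound.

For $v\ne\bar v$, consider $\tilde v^\top\cZ(v)/\|\tilde v\|^2$. By
\eqref{eq:split}, this quotient is at least
$\alpha-2\sup\|\varphi\|/\|\tilde v\|$, hence at least $\alpha/2$ outside
some closed ball centered at $\bar v$. Inside the ball, the mean value
theorem for $s\mapsto\tilde v^\top\cZ(\bar v+s\tilde v)$ shows that it
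equals $e^\top\cZ'(u)e$ for a unit vector $e$ and a point $u$ of the
ball. This expression has a positive minimum over all such $(e,u)$, by
Assumption~\ref{as:mono} and compactness. The first bound follows, and it
excludes any other zero.
\end{proof}

\subsection{Lyapunov Stability Analysis}

\begin{theorem}\label{thm}
(Global Exponential Stability) Let Assumptions~\ref{as:graph}
and~\ref{as:mono} hold. Take any $\gamma,\ell>0$ satisfying
\eqref{eq:sector}, and set
\begin{equation}\label{eq:eps}
\varepsilon^*=\frac{\ell}{\gamma}\,\big\|M\cQ(r\cP)^{-1/2}\big\|,
\end{equation}
which does not depend on $\tau$. If $\tau_{\min}>\varepsilon^*$, then the
unique equilibrium of \eqref{eq:sys} is globally exponentially stable.
\end{theorem}

\begin{proof}
Put $w=\tilde v+\tau^{-1}M\cQ\tilde z$. By \eqref{eq:fast} and
\eqref{eq:key},
\[
\cQ\dot{\tilde z}=(\cJ-\cP)\tilde z+\kappa[\omega(v)-\omega(\bar v)],
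\qquad \tau\dot w=-\cZ(v).
\]
Consider
\begin{equation}\label{eq:U}
U=\frac r2\,\tilde z^\top\cQ\tilde z+\frac1{2\gamma}\,w^\top\tau w.
\end{equation}
This quadratic form in $(\tilde z,\tilde v)$ is positive definite, since
$U=0$ forces $\tilde z=0$ and then $\tilde v=w=0$. As $\cJ$ is
skew-symmetric,
\begin{align*}
\dot U={}&-r\tilde z^\top\cP\tilde z
 +r\tilde I^{\cG\top}[\omega(v)-\omega(\bar v)]\\
&-\tfrac1\gamma\,\tilde v^\top\cZ(v)
 -\tfrac1\gamma\,(\tau^{-1}M\cQ\tilde z)^\top\cZ(v).
\end{align*}
Let $p=\|(r\cP)^{1/2}\tilde z\|$, $q=\|\tilde v\|$ and
$\theta=\varepsilon^*/\tau_{\min}<1$. The first term is $-p^2$. The
second is at most $pq$, because
$r^2\|\tilde I^\cG\|^2\le r\tilde I^{\cG\top}R^\cG\tilde I^\cG\le p^2$
and $\omega$ is $1$-Lipschitz. By \eqref{eq:sector} and \eqref{eq:eps},
the third is at most $-q^2$ and the fourth is at most $\theta pq$. Thus
\[
\dot U\le-p^2-q^2+(1+\theta)pq\le-\frac{1-\theta}{2}\,(p^2+q^2).
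\]
The forms $U$, $p^2+q^2$ and $\|\tilde z\|^2+\|\tilde v\|^2$ are positive
definite, so each is bounded by a constant multiple of the others. Hence
$\dot U\le-2\nu U$ for some $\nu>0$. This gives
$U(t)\le e^{-2\nu t}U(0)$ along every solution, and G.E.S. follows.
\end{proof}

\begin{remark}
Theorem~\ref{thm} gives the stability assertion of
\cite[Theorem~2]{SSB} for every network and for unequal $\tau_i$, with no
added hypothesis. That statement also displays the bound
$\tilde v^\top[\cZ(v)-\cZ(\bar v)]\le\gamma\|v\|^2$. We take this to be a
misprint, since it fails at $v=0$ unless $\bar v=0$. The corresponding
bound in \cite[Theorem~2]{Slow} is a lower bound in the shifted variable.
We assume no such bound: Lemma~\ref{lem} proves both
$\gamma\|\tilde v\|^2\le\tilde v^\top[\cZ(v)-\cZ(\bar v)]$ and
$\tilde v^\top[\cZ(v)-\cZ(\bar v)]\le\ell\|\tilde v\|^2$.
\end{remark}

\section{Tuning Guidelines for Stability Guarantees}\label{sec:tuning}

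The threshold \eqref{eq:eps} can be bounded in terms of $\gamma$ and the
data of individual components. Let $\varepsilon$ be the largest diagonal
entry of the matrices
\[
L^\cG(R^\cG)^{-1},\ \ L^\cE(R^\cE)^{-1},\ \
C^\cN(G^{\rm cte})^{-1},\ \ \tau_p,\ \ \tau_d\cB_\zeta^{-1}.
\]
Let $\ell_0$ be the largest Lipschitz constant of the scalar entries of
$\psi$, and let $g>0$ be given by
\[
g^2=\frac1r\max_i\,(\cK_v)_{ii}^2
 \Big(\frac{\Lambda_i^2}{R_i^\cG}+\frac1\mu\Big).
\]

\begin{corollary}\label{cor}
(Time-Scale Separation) Under Assumptions~\ref{as:graph}
and~\ref{as:mono}, with $\gamma$ as in \eqref{eq:sector}, the equilibrium
of \eqref{eq:sys} is G.E.S. whenever
\begin{equation}\label{eq:ratio}
\frac{\tau_{\min}}{\varepsilon}>\frac{g(\ell_0+g)}{\gamma}.
\end{equation}
\end{corollary}

\begin{proof}
The matrix $S=\cP^{-1/2}\cJ\cP^{-1/2}$ is skew-symmetric, so
$\|(\Id-S)^{-1}\|\le1$. Also,
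\begin{align*}
\cC\cP^{-1}\cC^\top
&=\cK_v\big[\Lambda^2(R^\cG)^{-1}+\mu^{-1}(\Id+k\cL)^{-1}\big]\cK_v\\
&\le rg^2\,\Id.
\end{align*}
Hence $M\cP^{1/2}=\cC\cP^{-1/2}(\Id-S)^{-1}$ has norm at most $g\sqrt r$.
Since $0<\cQ\le\varepsilon\cP$, we get
$\|M\cQ(r\cP)^{-1/2}\|\le g\varepsilon$. Since
$\|\cP^{-1/2}\kappa\|=r^{-1/2}$, we get $\|M\kappa\|\le g$. So
$\ell=\ell_0+g$ is a Lipschitz constant of
$\cZ=\psi-M\kappa\,\omega-Md$, and Theorem~\ref{thm} applies.
\end{proof}

The right side of \eqref{eq:ratio} involves neither $\cQ$ nor $\tau$. One
may therefore slow the integrators or speed up the other states, and no
ordering between the electrical and communication time scales is needed.
Network size and topology enter only through $\gamma$. If the
Ger\v{s}gorin test of \cite{SSB} holds with a uniform margin, meaning
that all discs of $\frac12(\cZ'+\cZ'^\top)$ lie in
$\mathrm{Re}\,s\ge\gamma_0>0$ for all $v$, then the mean value argument
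in Lemma~\ref{lem} allows $\gamma=\gamma_0$.

\begin{remark}
The rule is conservative. For the base-case parameters of \cite{SSB}, the
entries of $\tau_d\cB_\zeta^{-1}$ equal $10^3$\,s, and \eqref{eq:ratio}
does not certify the values of $\tau$ simulated there. The theorem in
\cite{SSB} asserts only that a threshold exists.
\end{remark}

\section{Case Study: An Inner Loop That Is Too Fast}\label{sec:case}

We show that Assumptions~\ref{as:graph} and~\ref{as:mono} alone do not
imply stability. Connect two identical DGs to one load, so that
$\beta^\cG=(1,1)^\top$. In normalized units, take
\begin{gather*}
L^\cG=R^\cG=\Lambda=\tau_d=\cB_v=\Id,\qquad \cK_v=9\,\Id,\\
\alpha=\mu=k=\delta,\quad \tau_p=\cB_\zeta=\delta\,\Id,\quad
\cL=\tfrac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},
\end{gather*}
with $\delta>0$ small and the remaining parameters fixed.

Here $\cL^2=\cL$ and $\cL\beta^\cG=0$. At $z=h(v)$, equations
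\eqref{eq:syse} and \eqref{eq:sysf} give
$I^\cG-\lambda=(\delta+\delta^{-1})\cL\lambda$. Then \eqref{eq:sysa}
gives $\cL\omega(v)=(1+2\delta+\delta^{-1})\cL\lambda$. Consequently
\[
\cZ(v)=\psi(v)+\frac{9(1+\delta^2)}{1+\delta+2\delta^2}\,\cL\omega(v),
\qquad \cZ(0)=0.
\]
As $\delta\to0$, the Jacobian $\cZ'(v)$ tends uniformly to
$\Id+9\cL\,\mathrm{diag}(\sigma_1,\sigma_2)$, where
$\sigma_i=\omega'(v_i)\in[0,1]$. The symmetric part of this matrix is
affine in $\sigma$. It equals $\Id$ at $(0,0)$ and $\Id+9\cL$ at $(1,1)$.
At the other two corners it has positive trace and determinant $7/16$. It
is therefore uniformly positive definite on $[0,1]^2$, and
Assumption~\ref{as:mono} holds for small $\delta$.

Now take $\tau=\Id$ and linearize at the equilibrium. The differences
between the states of the two DGs, marked by hats, obey the closed system
\begin{align*}
\dot{\hat I}&=\hat v-\delta\hat\lambda-\hat I,&
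\dot{\hat v}&=-a\hat v+9(\hat\lambda-\hat I),\\
\delta\dot{\hat\lambda}&=\hat I-(1+\delta)\hat\lambda-\hat\zeta,&
\dot{\hat\zeta}&=\hat\lambda-\delta\hat\zeta,
\end{align*}
where $a=1+\rho(0)=1+O(\delta)$. With $D=1+\delta(s+1)(s+\delta)$, its
eigenvalues are the roots of
\[
(s+a)\big[(s+1)(s+\delta+D)+\delta(s+\delta)\big]+9D.
\]
As $\delta\to0$, this polynomial tends locally uniformly to $(s+1)^3+9$,
which has two roots with real part $9^{1/3}/2-1>0$. By Rouch\'e's
theorem, roots in the open right half-plane persist for small $\delta$,
so the equilibrium is unstable.

The example also explains the correction in $w$. If $w$ is replaced by
$\tilde v$ in \eqref{eq:U}, with any positive weights on the two terms,
then $\dot U$ is a function of the state that does not depend on $\tau$.
Were it nonpositive for some $\tau$, the example would be stable at
$\tau=\Id$. So no such uncorrected sum can prove Theorem~\ref{thm}.

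\section{Conclusion and Future Work}

Under the positivity, symmetry and monotonicity hypotheses of \cite{SSB},
G.E.S. for a sufficiently slow inner loop follows from the identity
\eqref{eq:key}, a sector bound and one quadratic Lyapunov function. The
proof gives an explicit threshold, and some threshold is necessary in
general. Assumption~\ref{as:mono} must still be checked for each design.
A useful next step would be a threshold that stays bounded as the
outer-loop leakage $\cB_\zeta$ tends to zero.

\end{document}
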